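\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem*{define}{Definition}
\newtheorem{propos}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{lemm}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}{\underline{f}}
\newcommand{\fh}{\overline{f}}
\newcommand{\at}[1]{\lVert #1\rVert_{\mathrm{at}}}

\begin{document}

\title{\Large Who Leads? Conflict, Class and Hierarchy in\\ Anti-Coordination Games with Inherited Gambles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical individuals take fair gambles over consumption, and a convention assigns opposite roles in an anti-coordination game to any two whose outcomes differ. We ask which conventions survive when the gambles are inherited. Suppose fitness is smooth and strictly concave in consumption, satisfies some growth conditions, and makes consumption and leadership strict complements. Then among all measurable conventions, transitive or not, exactly one neutrally stable outcome is free of miscoordination: the richer player leads, and consumption has a uniquely determined distribution. With strict substitutes, the poorer player leads. More generally, let two players tie with probability $\chi$. A neutrally stable society that departs from this order in a fraction $u$ of meetings has a share of order at least $u^{24}$ of its members in one consumption interval of length $\sqrt\chi$. The scale $\sqrt\chi$ is sharp. Paley tournaments yield evolutionarily stable egalitarian societies with arbitrarily small $\chi$, in which consumption is spread over a length of this order.
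\end{abstract}

\newpage

\section{Introduction}

Two individuals who must split the roles of leader and follower can use any visible difference between them to do so. \citet{staab} shows that if no difference exists, they have reason to create one by gambling with their consumption. This gives an evolutionary account of risk-taking and of a concern for rank. It does not say who is to lead. In that paper the richer player may lead, or the poorer one, or roles may follow an egalitarian convention that bears little relation to wealth. This paper asks whether the gambles themselves restrict the convention.

They do, if gambles are inherited and stability is understood in the sense of \citet{ms82}.\footnote{\citet{staab} lets preferences evolve, so that residents adjust their gambles after mutants enter. Section \ref{sec:discuss} compares the two approaches.} We allow every measurable convention that gives opposite roles to any two distinct consumption levels. Besides regularity and growth conditions, we assume that the fitness gain from leading has a non-zero derivative in consumption. The \emph{hierarchy} is the convention under which the player who gains more from leading does so. This is the richer player if consumption and leadership are complements, and the poorer one if they are substitutes.

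There are three results. First, the hierarchy, together with its equilibrium lottery, is evolutionarily stable. Second, it is the only neutrally stable outcome in which players never miscoordinate. This holds however weak the complementarity or substitutability, and even if no mutant ever disobeys the convention. It is a special case of an inequality that applies to every neutrally stable society:
\[
 \text{share of meetings that reverse the hierarchy}\;\le\;C\,\Bigl(\sup_x G\bigl([x,x+\sqrt\chi]\bigr)\Bigr)^{1/24}.
\]
Here $G$ is the consumption distribution and $\chi$ the probability that two players have equal consumption, which is within a factor two of the rate of miscoordination. A society with little conflict is therefore either close to the hierarchy or contains a \emph{class}, that is, a sizeable group with nearly equal consumption. Third, the latter case occurs, and the width $\sqrt\chi$ cannot be replaced by one of smaller order. Stable egalitarian societies can have arbitrarily little conflict, but they cannot have none.

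The closest work besides \citet{staab} is \citet{hk}, who study finitely many payoff-irrelevant labels and find both hierarchical and egalitarian stable structures in anti-coordination games. Our egalitarian societies adapt theirs to labels that affect fitness. When asymmetries are exogenous, \citet{mp} show that even a `paradoxical' convention, which favours the player with less to gain, can be stable. Known arguments against such conventions use mistakes about roles in a war of attrition \citep{hp}, or losers who refuse to comply \citep{grafen}. Inefficient conventions can also be overturned by mutants who recognise each other \citep{robson90}. None of these devices is needed here. The literature on status and gambling \citep{robson92,bmw,rr} derives wealth distributions when status rises with wealth or consumption. The lottery that accompanies our hierarchy is of the kind found there. What is new is that stability determines the ranking itself, and that it does so in a quantitatively robust way.\footnote{Mathematically, a one-sided spectral bound forces a $\pm1$ kernel to be close to a trivial one. \citet{jmtz} prove a theorem in this spirit for adjacency matrices of graphs. It does not cover our weighted kernels or the constraint that gambles be fair, and we do not use it. \citet{cs} obtain approximate transitivity by another route, from smooth payoffs and concentrated traits. Here payoffs are discontinuous, and concentration is what allows cycles to survive.}

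Section \ref{sec:model} sets out the model and Section \ref{sec:results} the results. Section \ref{sec:discuss} discusses their scope. Proofs are in Appendix \ref{app}.

\section{The Model}\label{sec:model}

The environment is that of \citet{staab}. Each member of a continuum population starts with consumption $c_0>0$. Fitness $f(c,s)$ depends on consumption $c>0$ and a social good $s\in\{0,\underline s,\overline s\}$, where $0<\underline s<\overline s$. Write
\[
 \fl=f(\cdot,\underline s),\qquad \fh=f(\cdot,\overline s),\qquad \hat f=\tfrac12(\fl+\fh),\qquad \Delta=\fh-\fl .
\]

\begin{assume}\label{a1}
$f$ is strictly increasing in both arguments, and strictly concave and twice continuously differentiable in $c$. For each $s$, we have $f\to-\infty$ and $f_c\to\infty$ as $c\to0$, and $f_c\to0$ as $c\to\infty$. Some $c_1$ satisfies $\fl(c_1)>\fh(c_0)$.
\end{assume}

\begin{assume}\label{a2}
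Either $\Delta'>0$ everywhere (complements) or $\Delta'<0$ everywhere (substitutes).
\end{assume}

The substantive additions to \citet{staab} are Assumption \ref{a2} and the existence of $c_1$, which says that enough consumption compensates for following. Examples are $\log c+\sqrt{c(1+s)}$ and $\log c-e^{-s}/c$. We call $f$ and $c_0$ the \emph{primitives}.

\begin{define}[Lottery]
A lottery is a probability distribution over final consumption with mean $c_0$ and compact support in $(0,\infty)$.
\end{define}

All lotteries are available. We use one symbol for a lottery and its distribution function.

\medskip
\noindent\textbf{Timing.} Individuals draw their consumption independently from their lotteries. They are then matched at random, observe both consumption levels, and play the stage game.

\medskip
\noindent\textbf{Stage game.} Each player leads ($h$) or follows ($d$). If the actions differ, the leader gets $\overline s$ and the follower $\underline s$. Otherwise both get $0$. Put $a=\fh-f(\cdot,0)$ and $b=\fl-f(\cdot,0)$. A player with consumption $x$ who leads with probability $\phi$, against one who leads with probability $\phi'$, has expected fitness
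\[
 \pi_x(\phi,\phi')=f(x,0)+a(x)\,\phi(1-\phi')+b(x)\,(1-\phi)\phi'.
\]
Between equals, the symmetric equilibrium is $\phi=a/(a+b)$. It yields $\hat f-k$, where $k=(a^2+b^2)/(2(a+b))>0$.

\medskip
\noindent\textbf{Meta game.} A strategy $\theta=(H,\phi)$ consists of a lottery and a Borel function $\phi(y|x)$, the probability of leading with consumption $x$ against consumption $y$. Its fitness against $\theta'=(H',\phi')$ is
\[
 U(\theta,\theta')=\iint\pi_x\bigl(\phi(y|x),\phi'(x|y)\bigr)\,dH(x)\,dH'(y).
\]

\noindent\textbf{Conventions \& societies.} A \emph{convention} is a Borel function $T$ on $(0,\infty)^2$ with $T(x,y)=-T(y,x)$ and $T(x,y)\in\{-1,1\}$ for $x\neq y$. It tells $x$ to lead against $y$ if $T(x,y)=1$, and to follow if $T(x,y)=-1$. Equals play the symmetric equilibrium. This is the form of play singled out in Lemma 1 of \citet{staab}. A \emph{society} $(G,T)$ is the strategy that uses the lottery $G$ and obeys $T$.

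If everyone obeys $T$, the fitness of lottery $H$ against $G$ is the bilinear form
\begin{equation}\label{eq:UT}
 U_T(H,G)=\iint\Bigl(\hat f(x)+\tfrac12\Delta(x)T(x,y)-k(x)\mathbf 1_{x=y}\Bigr)dH(x)\,dG(y).
\end{equation}
It equals $\int F\,dH$, where
\begin{equation}\label{eq:F}
 F(x)=\fl(x)+\Delta(x)r(x)-k(x)G(\{x\}),\qquad r(x)=\tfrac12+\tfrac12\int T(x,y)\,dG(y).
\end{equation}
The \emph{score} $r(x)$ is the probability that $x$ leads, with ties counted as one half.

\medskip
\noindent\textbf{Stability.} We use a weak notion for necessary conditions and a strong one for sufficient conditions.

\begin{define}[Stability]
A society $\theta=(G,T)$ is \textbf{lottery-stable} if, for every $\theta'=(H,T)$ with the same convention and all sufficiently small $\epsilon>0$,
\[
 (1-\epsilon)U(\theta,\theta)+\epsilon U(\theta,\theta')\ \ge\ (1-\epsilon)U(\theta',\theta)+\epsilon U(\theta',\theta').
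\]
It is \textbf{neutrally stable} if this holds for every strategy $\theta'$. It is \textbf{evolutionarily stable} if, in addition, the inequality is strict unless $\theta'$ uses $G$ and agrees with $\theta$ at $G\otimes G$-almost every pair. The bound on $\epsilon$ may depend on $\theta'$.
\end{define}

\section{Results}\label{sec:results}

We begin with the conditions that stability imposes on any society. We then turn to the hierarchy, and finally to egalitarian societies.

\subsection{Stability \& the choice of lottery}

For a kernel $K$ and signed measures $\mu,\nu$, write $K(\mu,\nu)=\iint K\,d\mu\,d\nu$ and $\at{\mu}^2=\sum_x\mu(\{x\})^2$.

\begin{lemm}\label{lem}
Under Assumption \ref{a1}, there are a compact interval $J\subset(0,\infty)$, a compact set $\mathcal A$ of affine functions and a constant $\kappa$, depending only on the primitives, such that every lottery-stable society $(G,T)$ has the following properties.
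\begin{itemize}
\item[(i)] $G$ is supported in $J$. For some $\ell\in\mathcal A$, we have $\ell\ge\fl$ everywhere and $F=\ell$ $G$-almost everywhere.
\item[(ii)] The symmetric kernel $K(x,y)=(\Delta(x)-\Delta(y))\,T(x,y)$ satisfies
\[
 K(\mu,\mu)\le\kappa\at{\mu}^2
\]
whenever $\mu$ has a bounded density with respect to $G$ and $\int d\mu=\int x\,d\mu=0$.
\end{itemize}
\end{lemm}

Part (i) is the familiar linearity of payoffs over the range of a gamble. Part (ii) concerns mutants who put different weights on the residents' own outcomes. Roles are a zero-sum matter, but their value differs across individuals. A mutant can gain by shifting weight so that, as it spreads, it wins the role where it is worth much and loses it where it is worth little. The right-hand side is the protection that ties give the residents, since a mutant who crowds onto a mass point miscoordinates more often with its own kind.

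\subsection{Stability \& hierarchy}

The \emph{hierarchy} is the convention $T^*(x,y)=\sgn(\Delta(x)-\Delta(y))$. To describe its lottery, let $\ell_e$ be the tangent to $\fl$ at $e>0$. It meets $\fh$ at two points $e^-<e<e^+$. Define a distribution function by
\[
 G_e=\frac{\ell_e-\fl}{\Delta}\ \text{ on }[e,e^+]\ \text{ (complements)},\qquad
 G_e=1-\frac{\ell_e-\fl}{\Delta}\ \text{ on }[e^-,e]\ \text{ (substitutes)}.
\]

\begin{propos}\label{p1}
Under Assumptions \ref{a1} and \ref{a2}, exactly one $G_e$ has mean $c_0$. Call it $G^*$. It has no mass points, and $(G^*,T^*)$ is evolutionarily stable.
\end{propos}

The tangent construction is illustrated in \citet{staab}, who builds on \citet{rr}. Stability comes from the conditional negative definiteness of $|x-y|$, as it does in the war of attrition \citep{bc}.

The main result is a converse. For a society $(G,T)$, define
\[
 \chi=\at{G}^2,\qquad u=(G\otimes G)\{T\ne T^*\},\qquad Q=\sup_xG\bigl([x,x+\sqrt\chi]\bigr).
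\]
These are the frequency of ties, the frequency of \emph{upsets}, and the size of the largest class. Equals miscoordinate with probability at least $1/2$, so the overall rate of miscoordination lies between $\chi/2$ and $\chi$.

\begin{propos}\label{p2}
Under Assumptions \ref{a1} and \ref{a2}, there is a constant $C$, depending only on the primitives, such that every lottery-stable society satisfies
\[
 u\le C\,Q^{1/24}.
\]
Along any sequence of lottery-stable societies with $Q\to0$, the distribution functions converge uniformly to $G^*$. In particular, a lottery-stable society with no miscoordination has $G=G^*$, and $T=T^*$ at $G\otimes G$-almost every pair.
\end{propos}

No continuity, monotonicity or transitivity is assumed of $T$. The distribution $G$ may be singular or have gaps.

We outline the argument for complements and $\chi=0$. By the idea of \citet{schoenberg}, Lemma \ref{lem}(ii) makes $K$ a squared Hilbert-space distance, up to a term $(x-y)(g(x)-g(y))$ that fair gambles cannot detect. A jump in $g$ would produce a jump in the score, which Lemma \ref{lem}(i) excludes. It follows that between two individuals with similar consumption the richer leads, and that distant third parties treat them alike. Locally, then, the score rises one for one with rank. Concavity of fitness implies that once the score has started to rise it cannot fall, even across a gap in the support. As it stays in $[0,1]$, it must equal rank, and only the hierarchy has these scores. With mass points, the Hilbert-space structure holds only approximately, at distances much larger than $\sqrt\chi$. The proof has to control all such scales at once.

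\subsection{Egalitarian societies}

Proposition \ref{p2} leaves room for other conventions if consumption is concentrated at the scale $\sqrt\chi$. The next result shows that they exist.

\begin{propos}\label{p3}
Under Assumptions \ref{a1} and \ref{a2}, there is an $\alpha>0$ with the following property. For every sufficiently large prime $N\equiv3\pmod4$, there is an evolutionarily stable society whose lottery has $N$ outcomes, equally spaced at distance $\alpha N^{-3/2}$, each with probability between $1/(2N)$ and $3/(2N)$. As $N\to\infty$, the scores of these outcomes tend uniformly to $1/2$, the upset rate $u$ tends to $1/2$, and expected fitness tends to $\hat f(c_0)$.
\end{propos}

In these societies $1/N\le\chi\le3/(2N)$. Everybody lies in an interval of length $\alpha\sqrt\chi$, while intervals of length $o(\sqrt\chi)$ hold a vanishing share of the population. Proposition \ref{p2} would therefore fail, with any positive exponent, if $Q$ were defined using a window of length $o(\sqrt\chi)$.

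The convention is the quadratic-residue tournament of \citet{paley}. Its matrix has norm $\sqrt N$, the least possible order for a tournament on $N$ labels. If consumption has range $\sigma$, a mutant's gain from reweighting is at most of order $\sigma\sqrt N$ times its loss from ties. Ties thus protect a range of order $N^{-1/2}$.

\section{Discussion}\label{sec:discuss}

\noindent\textbf{Inherited gambles \& inherited preferences.} In \citet{staab}, residents can offset a mutant's gamble by changing their own, so the aggregate distribution need not move. This removes the effect in Lemma \ref{lem}(ii). Our results concern risk-taking that adjusts only through selection, and we make no claim about stability in the indirect sense. The examples in that paper also have additively separable fitness. Then $\Delta$ is constant and $K=0$, so by \eqref{eq:UT} every equilibrium lottery of every convention is lottery-stable. Among societies without miscoordination, Proposition \ref{p2} shows that this multiplicity does not survive an arbitrarily weak strict complementarity.

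\medskip
\noindent\textbf{Conflict \& welfare.} One might expect mass points to be unstable, since a small extra gamble avoids all ties. In Proposition \ref{p3}, a player who leaves the mass points must follow against every resident, which costs more than the ties did. Nor is the hierarchy selected because it maximises fitness. It yields $\fl(c_0)+\Delta(c_0)r(c_0)$. This is below the egalitarian limit $\hat f(c_0)$ exactly when, in the hierarchy, a player with average consumption follows more often than she leads.

\medskip
\noindent\textbf{Scope.} Conventions are assumed to coordinate all distinct consumption levels, including unused ones. This gives $\ell\ge\fl$ and fixes the position of $G^*$. Threats to miscoordinate with outsiders are not covered. We have not classified the stable societies that contain classes. The scale $\sqrt\chi$ is sharp, but we do not claim that the exponent $1/24$ is.

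\appendix
\section{Proofs}\label{app}

For an affine $\ell\ge\fl$, put $\rho_\ell=(\ell-\fl)/\Delta\ge0$. We will use that
\begin{equation}\label{eq:qc}
 \rho_\ell(y)<\max\{\rho_\ell(x),\rho_\ell(z)\}\quad\text{if }x<y<z\text{ and this maximum is at most }1.
\end{equation}
Indeed, if $t$ is the maximum, then $(1-t)\fl+t\fh-\ell$ is strictly concave and non-negative at $x$ and $z$. It is therefore positive at $y$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
Letting $\epsilon\to0$ shows that $G$ maximises $\int F\,dH$ over lotteries. Since $F\le\fh$, the concave envelope of $F$ on $(0,\infty)$ is finite. Its value at $c_0$ is the supremum of $\int F\,dH$ over finitely supported lotteries, so it is at most $\int F\,dG$. Let $\ell$ be a supporting line of the envelope at $c_0$. Then $\ell\ge F$ and $\int(\ell-F)\,dG\le0$, so $F=\ell$ $G$-almost everywhere. Away from the countably many mass points, $F\ge\fl$. Hence $\ell\ge\fl$ everywhere. By Jensen's inequality, $\ell(c_0)\le\fh(c_0)$.

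Let $\mathcal A$ consist of all affine functions with these last two properties. Evaluating them at $c_0/2$ and $c_1$ bounds their slopes above and away from zero. So $\mathcal A$ is compact. By the limits in Assumption \ref{a1}, the sets $\{\ell\le\fh\}$, $\ell\in\mathcal A$, lie in a common compact interval $J\subset(0,\infty)$. The support of $G$ lies in $\{\ell\le\fh\}=\{\rho_\ell\le1\}$. This proves (i).

For $\mu$ as in (ii), $G+t\mu$ is a lottery for small $t>0$, and $U_T(\mu,G)=\int\ell\,d\mu=0$. Stability against this lottery gives $U_T(\mu,\mu)\le0$. Symmetrising \eqref{eq:UT} yields
\[
 U_T(\mu,\mu)=\tfrac14K(\mu,\mu)-\sum_xk(x)\mu(\{x\})^2 .
\]
Take $\kappa=4\max_Jk$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
\textbf{The lottery.} The function $\fh-\ell_e$ is strictly concave, positive at $e$, and tends to $-\infty$ at both ends of $(0,\infty)$. This gives $e^\pm$. By \eqref{eq:qc}, $\rho_{\ell_e}$ falls strictly from $1$ to $0$ on $[e^-,e]$ and rises strictly to $1$ on $[e,e^+]$. It exceeds $1$ elsewhere. So $G_e$ is a continuous distribution function.

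The value $\ell_e(x)$ decreases in $e$ for $e<x$ and increases for $e>x$. In both cases of Assumption \ref{a2}, $G_e$ therefore increases strictly with $e$ in the stochastic order. Its mean is continuous in $e$ by dominated convergence. For complements, the mean exceeds $c_0$ at $e=c_0$. For small $e$ we have
\[
 \ell_e(c_0)\ge\fl(c_0/2)+\fl'(e)c_0/2>\fh(c_0),
\]
so $e^+<c_0$. For substitutes, the mean is below $c_0$ at $e=c_0$. For large $e$ we have
\[
 \ell_e(c_0)\ge\fl(c_1)-\fl'(e)(c_1-c_0)>\fh(c_0),
\]
so $e^->c_0$. Exactly one $e$ thus gives mean $c_0$. In $\theta=(G^*,T^*)$ we have $r\le\rho_{\ell_e}$, with equality on the support. Hence $F\le\ell_e$, again with equality on the support.

\medskip
\noindent\textbf{Stability.} Let $\theta'=(H,\phi')$. The convention prescribes a stage-game equilibrium at every pair, so
\begin{equation}\label{eq:br}
 U(\theta',\theta)\le\int F\,dH\le U(\theta,\theta).
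\end{equation}
If either inequality is strict, we are done. Otherwise $\phi'$ obeys $T^*$ at $H\otimes G^*$-almost every pair, because ties are null and the asymmetric equilibria are strict.

Let $U_0$ be the form $U_{T^*}$ without the tie term. Then $U(\theta,\theta')=U_0(G^*,H)$ and $U_0(H-G^*,G^*)=0$. However two players with consumption $x$ and $y$ behave, their total fitness is at most $\hat f(x)+\hat f(y)+\frac12|\Delta(x)-\Delta(y)|$. So $U(\theta',\theta')\le U_0(H,H)$. With $\mu=H-G^*$, we obtain
\begin{align*}
 U(\theta',\theta')-U(\theta,\theta')\le U_0(\mu,\mu)&=\tfrac14\iint|\Delta(x)-\Delta(y)|\,d\mu\,d\mu\\
 &=-\tfrac12\int|\Delta'(t)|\bigl(H(t)-G^*(t)\bigr)^2dt .
\end{align*}
The last step writes $|\Delta(x)-\Delta(y)|$ as the integral of $|\Delta'|$ between $x$ and $y$. The result is negative unless $H=G^*$, and in that case $\theta'$ agrees with $\theta$ almost everywhere.
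\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p2}}]
We treat complements. For substitutes the same proof applies after reflecting the consumption axis, which preserves \eqref{eq:qc} and the conclusions of Lemma \ref{lem}.

Let $0<m\le\Delta'\le M$ on $J$. Let $\Lambda>0$ be a common Lipschitz constant on $J$ of the functions $\rho_\ell$, $\ell\in\mathcal A$. Throughout, $C$ denotes positive constants that depend only on the primitives. Fix a lottery-stable society, its line $\ell$, and $\rho=\rho_\ell$. Let $p$ be an integer, larger than a suitable such constant, and suppose that
\[
 Q\le p^{-4}.
\]
Then every mass point has mass at most $p^{-4}$, and $\chi\le p^{-4}$. By \eqref{eq:F} and Lemma \ref{lem}(i),
\begin{equation}\label{eq:rrho}
 |r-\rho|\le Cp^{-4}\qquad G\text{-almost everywhere.}
\end{equation}
Call an event \emph{rare} if its probability is at most $C/p$. We will show that $u\le Cp^{-1/6}$.

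\medskip
\noindent\textbf{Step 1: Removing the fairness constraint.} Let $x_1$ be the least point with $G((-\infty,x_1])\ge1/p$, and $x_2$ the greatest with $G([x_2,\infty))\ge1/p$. Each of these tails has mass at most $2/p$. So $D=(x_1,x_2)$ has mass at least $1-4/p>Q$, and its length exceeds $\sqrt\chi$.

Let $\nu_1,\nu_2$ be $G$ conditioned on the two tails, with means $\bar x_1,\bar x_2$. Put $W=\bar x_2-\bar x_1>\sqrt\chi$ and $\omega=(\nu_2-\nu_1)/W$. Then $\omega$ has mass $0$ and first moment $1$, and
\[
 \at{\omega}^2\le p^2\chi/W^2\le\sqrt\chi/W^2\le1/W .
\]
For $x\in D$ we have $\int|y-x|\,d(\nu_1+\nu_2)(y)=W$. As $|K(x,y)|\le M|x-y|$, this gives $|\int K(x,y)\,d\omega(y)|\le M$ on $D$. With the triangle inequality through a point of $D$, it also gives $|K(\omega,\omega)|\le4M/W$. For $x,y\in D$, define
\begin{align*}
 g(x)&=-\int K(x,z)\,d\omega(z)+\tfrac12\bigl(K(\omega,\omega)-\kappa\at{\omega}^2\bigr)(x-\bar x_1),\\
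 R(x,y)&=K(x,y)-(x-y)\bigl(g(x)-g(y)\bigr).
\end{align*}
Then $|g|\le3M+\kappa/2$, and so
\begin{equation}\label{eq:B}
 |R(x,y)|\le B|x-y|,\qquad B=7M+\kappa .
\end{equation}

Let $\mu$ be a signed measure on $D$ with mass zero and bounded density with respect to $G$. Put $\beta=\int x\,d\mu$. Lemma \ref{lem}(ii) applies to $\mu-\beta\omega$, and $\mu$ and $\omega$ live on disjoint sets. Hence
\[
 R(\mu,\mu)=K(\mu,\mu)+2\beta\int g\,d\mu
 =K(\mu-\beta\omega,\mu-\beta\omega)-\kappa\beta^2\at{\omega}^2\le\kappa\at{\mu}^2 .
\]
So $\Gamma(x,y)=\kappa\mathbf 1_{x=y}-R(x,y)$ is positive semidefinite on these measures. As $\Gamma$ is bounded, this extends to square-integrable densities of mass zero. In particular, the Cauchy--Schwarz inequality holds for $\Gamma$ on that space.

\medskip
\noindent\textbf{Step 2: $R$ is nearly constant on pairs of regular cells.} A \emph{scale} is a number $L=2^i$ with $i\in\mathbb Z$. Its \emph{cells} are the sets $D\cap[nL/p,(n+1)L/p)$, $n\in\mathbb Z$, that have positive mass. Write $G_I$ for $G$ conditioned on a cell $I$. Call $I$ \emph{regular} if $\at{G_I}\le L/p$. By Step 1,
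\[
 \delta(I,I')=\bigl(\tfrac12\Gamma(G_I-G_{I'},G_I-G_{I'})\bigr)^{1/2}
\]
is a pseudometric on cells. We claim that if $I,I'$ are regular cells of scale $L$ whose union has diameter at most $2L$, then
\begin{equation}\label{eq:cell}
 \bigl\lVert R-\delta(I,I')^2\bigr\rVert_{L^2(G_I\otimes G_{I'})}\le CL/\sqrt p .
\end{equation}

For $I=I'$ this follows from \eqref{eq:B}. Otherwise $\Gamma=-R$ on $I\times I'$. Regularity and \eqref{eq:B} give
\begin{equation}\label{eq:diag}
 \lVert\Gamma\rVert_{L^2(G_I\otimes G_I)}\le(\kappa+B)L/p,
\end{equation}
and likewise for $I'$. On $I\times I'$, decompose $\Gamma$ orthogonally as
\[
 \Gamma_0+\Gamma_1(x)+\Gamma_2(y)+\Gamma_3(x,y),
\]
where $\Gamma_0$ is constant and the other terms have mean zero in each of their variables. By \eqref{eq:diag}, $|\Gamma_0+\delta(I,I')^2|\le CL/p$. With \eqref{eq:B}, this shows that $\delta(I,I')^2\le CL$.

If $\varphi\in L^2(G_I)$ has mean zero and norm one, then Cauchy--Schwarz and \eqref{eq:diag} give
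\[
 \int\Gamma_1\varphi\,dG_I=\Gamma(\varphi G_I,G_{I'}-G_I)+\Gamma(\varphi G_I,G_I)\le\sqrt{CL/p}\,\sqrt{CL}+CL/p .
\]
So $\lVert\Gamma_1\rVert\le CL/\sqrt p$, and the same holds for $\Gamma_2$.

Finally, take a singular value decomposition of $\Gamma_3$, with orthonormal mean-zero families $(\varphi_n)$ on $I$ and $(\psi_n)$ on $I'$. Then
\[
 \lVert\Gamma_3\rVert^2=\sum_n\Gamma(\varphi_nG_I,\psi_nG_{I'})^2
 \le\sum_n\Gamma(\varphi_nG_I,\varphi_nG_I)\,\Gamma(\psi_nG_{I'},\psi_nG_{I'}).
\]
The families $(\varphi_n\otimes\varphi_n)$ and $(\psi_n\otimes\psi_n)$ are orthonormal. By Cauchy--Schwarz for sums, Bessel's inequality and \eqref{eq:diag}, the last sum is at most $(CL/p)^2$. This proves \eqref{eq:cell}.

\medskip
\noindent\textbf{Step 3: Random pairs and triples.} Put $\zeta=(m/(16B+40))^2$. Let $X_1,\dots,X_n$, with $n\in\{2,3\}$, be independent draws from $G$, and let $Z=\max_iX_i-\min_iX_i$. We claim that outside a rare event all draws lie in $D$, and there is a pseudometric $(\delta_{ij})$ on $\{1,\dots,n\}$ with
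\begin{equation}\label{eq:metric}
 |R(X_i,X_j)-\delta_{ij}^2|\le\zeta Z\qquad\text{for all }i\ne j.
\end{equation}

It is rare that a draw falls outside $D$. Also,
\[
 \Pr(Z\le p^3\sqrt\chi)\le\Pr(|X_1-X_2|\le p^3\sqrt\chi)\le2p^3Q\le2/p .
\]
Otherwise, consider the scale $L$ with $L/2<Z\le L$. Let $\delta_{ij}$ be the distance between the cells of this scale that contain $X_i$ and $X_j$.

We first show that it is rare for one of these cells to be irregular. Fix a scale $L$. For a cell $I$, let $\chi_I=\sum_{x\in I}G(\{x\})^2$, and let $I^+$ be the set of points within distance $L$ of $I$. Each point lies in at most $2p+3$ sets $I^+$, so $\sum_IG(I^+)^2\le2p+3$. An irregular cell has $G(I)<(p/L)\sqrt{\chi_I}$. The probability that $Z\le L$ and $X_1$ lies in an irregular cell of scale $L$ is therefore at most
\[
 \sum_{I\text{ irregular}}G(I)G(I^+)\le\frac pL\sqrt{\chi\,(2p+3)} .
\]
The sum of these bounds over scales $L>p^3\sqrt\chi$ is at most $2p^{-2}\sqrt{2p+3}$. (If $\chi=0$, all cells are regular.) The same applies to the other draws.

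Now consider, at every scale $L$, the products of $n$ regular cells that meet the set $\{L/2<Z\le L\}$. On such a product $L/4<Z\le2L$, as $p\ge8$. So each point lies in at most three of these products, and their probabilities sum to at most $3$. Conditional on any one of them, \eqref{eq:cell} and Chebyshev's inequality bound by $C/p$ the probability that some $R(X_i,X_j)$ differs from the squared cell distance by more than $\zeta L/2$. Summing over the products proves the claim.

\medskip
\noindent\textbf{Step 4: The convention is locally hierarchical.} Let $Y,Y',X$ be independent draws from $G$. For $y,y'\in D$, put $\iota(y,y')=\sgn(g(y')-g(y))$ if $|g(y')-g(y)|>m/2$. In all other cases put $\iota(y,y')=0$. We claim that outside a rare event,
\begin{align}
 \iota(Y,Y')=0\quad&\Longrightarrow\quad T(Y',Y)=\sgn(Y'-Y),\label{eq:A}\\
 |X-Y|>|Y'-Y|/\zeta\quad&\Longrightarrow\quad T(Y',X)-T(Y,X)=2\iota(Y,Y').\label{eq:Bb}
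\end{align}

By \eqref{eq:metric} for pairs, $R(Y,Y')\ge-\frac m4|Y'-Y|$. If $\iota(Y,Y')=0$, it follows that $K(Y,Y')\ge-\frac{3m}4|Y'-Y|$. An upset would give $K(Y,Y')\le-m|Y'-Y|$ with $Y\neq Y'$. This proves \eqref{eq:A}.

For \eqref{eq:Bb}, apply \eqref{eq:metric} to $(X_1,X_2,X_3)=(Y,Y',X)$ and put $t=|X-Y|$. Then $|Y'-Y|<\zeta t$ and $Z\le2t$. By \eqref{eq:B}, $\delta_{12}^2\le(B+2)\zeta t$ and $\delta_{13}^2,\delta_{23}^2\le2(B+2)t$. The triangle inequality gives
\[
 |R(Y',X)-R(Y,X)|\le\delta_{12}(\delta_{13}+\delta_{23})+4\zeta t\le(3B+10)\sqrt\zeta\,t .
\]
Using \eqref{eq:B} again,
\[
 \Bigl|\frac{R(Y',X)}{Y'-X}-\frac{R(Y,X)}{Y-X}\Bigr|\le(3B+10)\sqrt\zeta+B\zeta\le\frac m4 .
\]
Let $\lambda,\lambda'\in[m,M]$ be the slopes of the chords of $\Delta$ from $X$ to $Y$ and to $Y'$. They satisfy $|\lambda'-\lambda|\le2M\zeta\le m/4$. By the definition of $R$, the last display says that
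\[
 \bigl|\lambda'T(Y',X)-\lambda T(Y,X)-\bigl(g(Y')-g(Y)\bigr)\bigr|\le m/4 .
\]
If $T(Y',X)=T(Y,X)$, then $|g(Y')-g(Y)|\le m/2$. Otherwise $g(Y')-g(Y)$ has the sign of $T(Y',X)$ and size at least $7m/4$. This proves \eqref{eq:Bb}.

We now use the equilibrium condition to exclude $\iota\ne0$ for close pairs. Let $S(t)=\sup_xG([x,x+t])$. Let $t_1$ be the largest of the numbers $2^{-i}/(4\Lambda)$, $i=0,1,\dots$, with $S(t_1)\le1/4$. It exists because, as $t\to0$, $S(t)$ tends to the largest mass of a point. Moreover,
\begin{equation}\label{eq:S}
 S(t_1)\ge1/C .
\end{equation}
For $i=0$ this follows by covering $J$. Otherwise $S(t_1)\ge S(2t_1)/2>1/8$.

By Markov's inequality, outside a rare set of pairs $(Y,Y')$, the conditional probability that \eqref{eq:Bb} fails is at most $1/16$. Take such a pair with $|Y'-Y|\le\zeta t_1/2$. The premise of \eqref{eq:Bb} holds whenever $|X-Y|>t_1/2$, so its conclusion holds with conditional probability at least $11/16$. If $\iota(Y,Y')\ne0$, then
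\[
 |r(Y')-r(Y)|\ge\tfrac{11}{16}-\tfrac5{16}=\tfrac38 .
\]
But \eqref{eq:rrho} bounds this difference by $\Lambda t_1+Cp^{-4}<3/8$. So outside a rare event, $|Y'-Y|\le\zeta t_1/2$ implies both $\iota(Y,Y')=0$ and $T(Y',Y)=\sgn(Y'-Y)$.

Put $\eta=\zeta^2t_1/4$. Outside a rare event, $|Y'-Y|\le\eta$ implies
\begin{equation}\label{eq:local}
 T(Y',X)-T(Y,X)=\sgn(Y'-X)-\sgn(Y-X).
\end{equation}
Indeed, if $|X-Y|>\zeta t_1/4$, the right side vanishes, and so does the left by \eqref{eq:Bb}. Otherwise $X$ is within $\zeta t_1/2$ of both $Y$ and $Y'$, and the previous paragraph applies to $(X,Y)$ and $(X,Y')$.

\medskip
\noindent\textbf{Step 5: The score is close to rank.} Let $q$ be the quantile function of $G$, and put $\Phi=\rho\circ q:(0,1)\to[0,1]$. Write $Y=q(V)$ and $Y'=q(V')$, with $V,V'$ independent and uniform. The number $\frac12+\frac12\int\sgn(q(v)-x)\,dG(x)$ is within $p^{-4}$ of $v$. Integrating \eqref{eq:local} over $X$ and using \eqref{eq:rrho} gives
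\begin{equation}\label{eq:slope}
 \E\Bigl[\bigl|\Phi(V')-\Phi(V)-(V'-V)\bigr|\,\mathbf 1_{|q(V')-q(V)|\le\eta}\Bigr]\le C/p .
\end{equation}

By \eqref{eq:S}, some interval of length $\eta$ has mass $w\ge1/C$. Its preimage under $q$ is an interval of length $w$, on which $\Phi$ varies by at most $\Lambda\eta$. So \eqref{eq:slope} gives $w^3/3-\Lambda\eta\le C/p$. As $p$ is large, $\eta\ge1/C$. We can therefore partition $(0,1)$ into at most $C$ intervals, called \emph{blocks}, on each of which $q$ varies by at most $\eta$.

By \eqref{eq:qc}, there is a $v_0\in[0,1]$ such that $\Phi$ is non-increasing on $(0,v_0)$ and non-decreasing on $(v_0,1)$. Split the blocks at $v_0$. A block of length $w$ to the left of $v_0$ contributes at least $w^3/3$ to \eqref{eq:slope}. Hence $v_0\le Cp^{-1/3}$.

Next let $v_0<v<v'$ lie in one block, and suppose that
\[
 \gamma=(v'-v)-\bigl(\Phi(v')-\Phi(v)\bigr)>0 .
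\]
By monotonicity, $\gamma\le v'-v$, and the integrand in \eqref{eq:slope} is at least $\gamma/2$ on $[v,v+\gamma/4]\times[v'-\gamma/4,v']$. So $\gamma^3/32\le C/p$. Adding over the blocks, and using monotonicity at their boundaries, we get
\[
 \Phi(v')-\Phi(v)\ge v'-v-Cp^{-1/3}\qquad\text{for all }v_0<v<v'<1 .
\]
Since $0\le\Phi\le1$, it follows that $|\Phi(v)-v|\le Cp^{-1/3}$ on $(v_0,1)$. Thus
\begin{equation}\label{eq:rank}
 \int_0^1|\rho(q(v))-v|\,dv\le Cp^{-1/3}.
\end{equation}

\noindent\textbf{Step 6: Conclusion.} By the antisymmetry of $T$, \eqref{eq:rrho} and \eqref{eq:rank},
\[
 \E\bigl[|V-V'|-(V-V')\,T(q(V),q(V'))\bigr]=4\,\E\bigl[V\bigl(V-r(q(V))\bigr)\bigr]\le Cp^{-1/3}.
\]
The integrand on the left is non-negative, and equals $2|V-V'|$ at an upset. So $u\le2t+Cp^{-1/3}/t$ for every $t>0$, which gives $u\le Cp^{-1/6}$. If $Q$ is small and positive, take $p=\lfloor Q^{-1/4}\rfloor$. If $Q=0$, let $p\to\infty$. For all other $Q$, the bound $u\le CQ^{1/24}$ holds after enlarging $C$.

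Finally, take a sequence of lottery-stable societies with $Q\to0$. Every subsequence has a further subsequence along which the lotteries converge weakly to a lottery $G$ and the lines converge to some $\ell\in\mathcal A$. The quantile functions converge almost everywhere to the quantile function $q$ of $G$. By \eqref{eq:rank}, $\rho_\ell(q(v))=v$ for almost all $v$. With $e=q(0+)$ we get $\rho_\ell(e)=0$, and $\ell\ge\fl$ forces $\ell=\ell_e$. As $q\ge e$, this identifies $G$ as $G_e$. Its mean is $c_0$, so $G=G^*$. Weak convergence to a continuous distribution function is uniform. If there is no miscoordination, then $\chi=Q=0$, and the last statement follows by taking a constant sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p3}}]
Let $P$ be the $N\times N$ matrix whose $(i,j)$ entry is the Legendre symbol of $i-j$ modulo $N$. For a prime $N\equiv3\pmod4$, it satisfies
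\[
 P^{\top}=-P,\qquad P\mathbf 1=0,\qquad P^{\top}P=N\,\mathrm{Id}-\mathbf 1\mathbf 1^{\top}
\]
\citep{paley}. Norms below are Euclidean, and constants $C$ are independent of $N$ and of $\alpha\in(0,1]$.

Put $\sigma=\alpha/\sqrt N$. For $c\in[c_0-\sigma,c_0]$, let $x_i=c+\sigma i/N$ for $i=1,\dots,N$. Set $T(x_i,x_j)=P_{ij}$. Let each $x_i$ lead against every level outside $\{x_1,\dots,x_N\}$, and use $T^*$ between outside levels.

\medskip
\noindent\textbf{Equilibrium.} We look for probabilities $w_i=1/N+z_i$ with $z\perp\mathbf 1$. Let $\hat\ell_c$ be the tangent to $\hat f$ at $c$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $\boldsymbol\Delta$ and $\mathbf k$ be the diagonal matrices with entries $\Delta(x_i)$ and $k(x_i)$. By \eqref{eq:UT}, $F(x_i)-\hat\ell_c(x_i)$ is independent of $i$ exactly when
\[
 \Pi\bigl(\tfrac12\boldsymbol\Delta P-\mathbf k\bigr)z=\Pi y,\qquad
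 y_i=\hat\ell_c(x_i)-\hat f(x_i)+\frac{k(x_i)-k(c)}N .
\]
Here $|y_i|\le C(\sigma^2+\sigma/N)\le C\alpha/N$. Since $Pz\perp\mathbf 1$, taking the inner product with $Pz$ shows that
\[
 \lVert\Pi\boldsymbol\Delta Pz\rVert\ge\min_i\Delta(x_i)\,\lVert Pz\rVert=\min_i\Delta(x_i)\sqrt N\,\lVert z\rVert .
\]
For large $N$, the operator in the equation is thus invertible on $\mathbf 1^\perp$, with an inverse of norm at most $C/\sqrt N$. The solution is continuous in $c$ and satisfies $\lVert z\rVert\le C\alpha/N$. For small $\alpha$, all $w_i$ lie in $[1/(2N),3/(2N)]$. The mean $\sum_iw_ix_i$ exceeds $c_0$ at $c=c_0$, and is at most $c_0$ at $c=c_0-\sigma$. Choose $c$ so that it equals $c_0$. This defines the society $\theta$.

Now $F(x_i)=\ell(x_i)$ for a line $\ell$ parallel to $\hat\ell_c$. As $\lVert Pz\rVert\to0$, the scores $r(x_i)$ tend uniformly to $1/2$, and $\ell\to\hat\ell_{c_0}$. Expected fitness $\ell(c_0)$ therefore tends to $\hat f(c_0)$.

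The function $\hat\ell_{c_0}-\fl$ is positive and tends to $\infty$ at both ends of $(0,\infty)$. Choose a compact interval around $c_0$ at whose endpoints it is larger than at $c_0$. For large $N$, $\ell-\fl$ is positive on this interval and has the same endpoint property. By convexity, it is positive everywhere. Outside levels earn $F=\fl<\ell$. Hence \eqref{eq:br} holds for this society and every $\theta'=(H,\phi')$.

\medskip
\noindent\textbf{Stability.} Suppose that both inequalities in \eqref{eq:br} are equalities. Then the mutant uses only the levels $x_i$, with probabilities $w_i+\mu_i$. At each level it uses, it obeys $T$ against all other $x_j$. At a tie at $x_i$, let it lead with probability $a/(a+b)+e_i$. Relative to the symmetric equilibrium, a resident who ties with a mutant gains $-\Delta e_i$. A mutant who ties with a mutant gains $-\Delta e_i-(a+b)e_i^2$. All functions here are evaluated at $x_i$.

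Put $\xi_i=(w_i+\mu_i)e_i$. Since $U_T(\mu,G)=0$,
\[
 U(\theta',\theta')-U(\theta,\theta')=\tfrac12\mu^{\top}\boldsymbol\Delta P\mu-\sum_i\bigl(k\mu_i^2+\Delta\mu_i\xi_i+(a+b)\xi_i^2\bigr).
\]
As $\mu^{\top}P\mu=0$, we may replace $\boldsymbol\Delta$ by $\boldsymbol\Delta-\Delta(c)\mathrm{Id}$. The first term is thus at most $C\sigma\sqrt N\lVert\mu\rVert^2=C\alpha\lVert\mu\rVert^2$. Using $\Delta=a-b$, each summand equals
\[
 \frac{a+b}4\,\mu_i^2+(a+b)\Bigl(\xi_i+\frac{\Delta\mu_i}{2(a+b)}\Bigr)^2 .
\]
For small $\alpha$, the whole expression is negative unless $\mu=\xi=0$. In that case $\theta'$ agrees with $\theta$ almost everywhere. The society is evolutionarily stable.

\medskip
\noindent\textbf{Upsets.} We have $|u-\frac12(1-\chi)|=|\sum_{i>j}w_iw_jP_{ij}|$. Divide the indices into $n$ consecutive groups of nearly equal size. Pairs within groups contribute at most $C/n$ to the sum. Each pair of distinct groups contributes at most $\sqrt N\lVert w\rVert^2\le C/\sqrt N$ in absolute value. Letting $N\to\infty$ and then $n\to\infty$ shows that $u\to1/2$.
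\end{proof}

\end{document}
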